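# A SHORT PROOF OF THE QUERY COST OF NOISY TRACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products with a curvature or covariance matrix are often correct only on average. For a $d$-dimensional positive semidefinite matrix with trace in $[1,2]$, Anonymous (2027) showed that estimating the trace to relative error $\varepsilon$ takes $\Theta(\min\{d,\varepsilon^{-1}\}+d^2\rho\sigma^2\varepsilon^{-2})$ such products, where $\sigma^2$ bounds the noise energy and $\rho\sigma^2$ its part along the query. We give a short, self-contained proof that covers both of their estimators and all adaptive algorithms. For the upper bound, Gram–Schmidt and one Cauchy–Schwarz inequality replace the spectral splitting, pseudoinverses, and inverse Wishart moments of range-finder analysis. The noise lower bound reduces to the probability that a coin never lands heads. The exact-product lower bound follows by counting scalar measurements of a Gaussian vector. No result from random matrix theory or information theory is used.

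## 1 INTRODUCTION

An operator defined by a data set is often applied to a vector through a random minibatch. A trace estimator built from these products has two sources of error: its random probe directions and the noise in each answer. With exact products, Hutch++ reduces the first by removing a low-rank approximation before probing (Meyer et al., 2021). With noisy products, the *pilot* queries that build this approximation are also perturbed.

Anonymous (2027), which we call the source paper, determined the optimal number of queries in this setting. Its proof has three parts. A Gaussian range-finder analysis is extended to noisy columns, which requires a weighted inverse moment computed on the Stiefel manifold. An adaptive Kullback–Leibler (KL) calculation gives the cost of noise. A conditional decomposition of the Gaussian orthogonal ensemble (GOE), together with an operator-norm bound, gives the cost that remains for exact products.

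We replace all three parts. The main new step concerns the pilot. Orthogonalize its responses in the order received. The resulting directions together carry at most the trace of the matrix, and this bounds the *sum* of the expected squared residuals over all steps (Lemma 3). Residuals decrease, so the last is at most the average. Noise adds a single term to the calculation.

For the lower bounds, we hide the difference between two matrices in a rare response (Proposition 5), and we simulate a product with $X^\top X$ by scalar measurements of $X$ (Proposition 7). Beyond basic probability and linear algebra, the proof uses only the fourth moments of the sphere and Stirling's inequality.

## 2 THE ORACLE MODEL AND ITS QUERY COST

Fix $d\ge2$ and $0<\varepsilon<1/8$. The unknown matrix $A\in\mathbb R^{d\times d}$ is positive semidefinite (PSD), with $\tau=\operatorname{tr}(A)\in[1,2]$. A call at a unit vector $v$ returns $\mathcal O_A(v)=Av+\xi$. The noise is generated from a fresh independent seed. Its law can be any function of $A$ and $v$ for which

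$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|_2^2\le\sigma^2,\qquad \mathbb E(v^\top\xi)^2\le\rho\sigma^2. \tag{1}$$

The algorithm knows $\sigma\ge0$ and $\rho\in[1/d,1]$. Put $D=d^2\rho\sigma^2$, so that $d\sigma^2\le D$.

An output $\widehat\tau$ *succeeds* if $|\widehat\tau-\tau|\le\varepsilon\tau$. Let $q^\star$ be the least $q$ for which some algorithm with at most $q$ calls succeeds with probability at least $0.9$ on every admissible matrix and oracle. Algorithms may be randomized and may choose arbitrary real unit queries by measurable adaptive rules. On an inadmissible input, we cut an algorithm off after $q$ calls and assign output zero if it has none.

**Theorem 1** (Minimax query cost; Anonymous, 2027, Theorem 1)**.** *With $R=\min\{d,\varepsilon^{-1}\}+D\varepsilon^{-2}$,*

$$R/37\le q^\star\le100R. \tag{2}$$

*The upper bound is attained both by complete correction (8) and by averaged projection (9), each replaced by coordinate queries in small dimensions.*

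**How the bounds meet.** A pilot of width $s$ followed by $m$ probes gives mean squared error at most $(6\tau^2/s+5D)/m$ for either estimator (Section 3). A width of order $\varepsilon^{-1}$ then gives the upper bound. Section 4 shows that each summand of $R$ is necessary. Appendix A fixes the schedule and adds up the constants, and Appendix B verifies two textbook formulas. Table 1 lists what each step replaces.

Table 1: Ingredients of the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Pilot error | Spectral splitting, pseudoinverse, inverse Wishart and weighted Stiefel moments, eigenvalue tail bound | Gram–Schmidt, Cauchy–Schwarz, sphere moments |
| Noise term | Gaussian KL divergence, adaptive chain rule, data processing | Probability of one event |
| Exact-product term | Conditional GOE block, sphere net, operator-norm tail, Gaussian density | Induction on scalar measurements, Chebyshev's inequality, $\chi^2$ density |

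## 3 BOUNDING THE PILOT ERROR BY THE TRACE

### 3.1 THE VARIANCE OF ONE OBSERVATION

For $u$ uniform on the unit sphere and symmetric $H,K$,

$$d\,\mathbb E\,u^\top Hu=\operatorname{tr}H,\qquad d^2\,\mathbb E\,(u^\top Hu)(u^\top Ku)=\frac d{d+2}\big[\operatorname{tr}H\operatorname{tr}K+2\operatorname{tr}(HK)\big]. \tag{3}$$

These moments control both the probes and the pilot.

**Lemma 2** (One observation)**.** *Fix $M\in\mathbb R^{d\times d}$, and let $\mathbb E[\zeta\mid u]=0$ and $\mathbb E\zeta^2\le D$. Then $d\,u^\top Mu+\zeta$ has mean $\operatorname{tr}M$ and variance at most $2\|M\|_{\mathrm F}^2+D$.*

*Proof.* The two terms are uncorrelated. Apply (3) with $H=K=(M+M^\top)/2$, whose Frobenius norm is at most that of $M$. □

### 3.2 ORTHOGONALIZING THE RESPONSES IN ORDER

Draw independent uniform unit vectors $u_1,\dots,u_s$ and obtain $y_j=\mathcal O_A(u_j)=Au_j+\xi_j$. Let $P$ be the orthogonal projector onto the span of the responses. The source paper's Gaussian pilot takes $u_j=g_j/\|g_j\|_2$ and multiplies $y_j$ by $\|g_j\|_2$. Rescaling does not change a span, so the two pilots have the same $P$.

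**Lemma 3** (Pilot residual)**.** *For every $s\ge1$,*

$$\mathbb E\|(I-P)A\|_{\mathrm F}^2\le\frac{3\tau^2}{s}+d\sigma^2. \tag{4}$$

*Proof.* Let $\Pi_j$ project onto the orthogonal complement of $y_1,\dots,y_{j-1}$, and put

$$S=\sum_{j=1}^s\mathbb E\|\Pi_jA\|_{\mathrm F}^2.$$

The range of $I-P$ lies in that of every $\Pi_j$, so the left side of (4) is at most $S/s$.

The Gram–Schmidt vectors $z_j=\Pi_jy_j$ are mutually orthogonal. Let $b_j=z_j/\|z_j\|_2$, with $b_j=0$ if $z_j=0$. The probe $u_j$ is independent of $\Pi_j$, and $\xi_j$ is centered given both. Hence

$$d\,\mathbb E\,z_j^\top Au_j=d\,\mathbb E\,u_j^\top A\Pi_jAu_j=\mathbb E\|\Pi_jA\|_{\mathrm F}^2. \tag{5}$$

Thus $S=\mathbb E\sum_jb_j^\top Ac_j$ with $c_j=d\|z_j\|_2u_j$. This bilinear form in $(b,c)$ is positive semidefinite, so Cauchy–Schwarz gives

$$S^2\le\Big(\mathbb E\sum_jb_j^\top Ab_j\Big)\Big(\sum_jd^2\,\mathbb E\big[\|z_j\|_2^2\;u_j^\top Au_j\big]\Big). \tag{6}$$

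The first factor is at most $\tau$, because the nonzero $b_j$ are orthonormal. For the second, (1) gives

$$\mathbb E\big[\|z_j\|_2^2\mid\Pi_j,u_j\big]\le u_j^\top H_ju_j,\qquad H_j=A\Pi_jA+\sigma^2I\succeq0.$$

By (3) and $\operatorname{tr}(H_jA)\le\tau\operatorname{tr}H_j$, the $j$th summand is at most $3\tau\,\mathbb E\operatorname{tr}H_j$. Since $\sum_j\mathbb E\operatorname{tr}H_j=S+sd\sigma^2$,

$$S^2\le3\tau^2\,(S+sd\sigma^2). \tag{7}$$

If $S>3\tau^2$, dividing by $S$ yields $S\le3\tau^2+sd\sigma^2$. Otherwise that bound already holds. □

For exact products, (7) says that the expected squared residuals sum to at most $3\tau^2$, however long the pilot runs.

### 3.3 CORRECTION AND PROJECTION SHARE ONE BOUND

Let $Q$ be an orthonormal basis of the pilot span, with $r\le s$ columns, so that $P=QQ^\top$. Draw new independent uniform unit probes $v_1,\dots,v_m$. The source paper's two estimators are as follows.

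*Complete correction* queries each column of $Q$ once, collects the responses in $W=AQ+F$, and sets $B=QW^\top$. It returns

$$T_B=\operatorname{tr}(B)+\frac dm\sum_{i=1}^mv_i^\top\{\mathcal O_A(v_i)-Bv_i\}. \tag{8}$$

*Averaged projection* queries each column $t$ times and collects the mean responses in $\bar W$. With $x_i=(I-P)v_i$, it returns

$$T_{\mathrm{proj}}=\operatorname{tr}(Q^\top\bar W)+\frac dm\sum_{i=1}^m\|x_i\|_2\;x_i^\top\mathcal O_A(x_i/\|x_i\|_2), \tag{9}$$

omitting terms with $x_i=0$. Its first term is called the *head*.

**Proposition 4** (Risk of both estimators)**.** *Let $1\le s\le d$, $m\ge1$, and $t=\lceil m/s\rceil$. Each $T\in\{T_B,T_{\mathrm{proj}}\}$ uses at most $2s+2m$ calls and satisfies*

$$\mathbb E(T-\tau)^2\le\frac{6\tau^2/s+5D}{m}. \tag{10}$$

*Proof.* The costs are at most $2s+m$ and $s+st+m\le2s+2m$.

For correction, condition on $B$. The second term of (8) averages $m$ independent observations of the form in Lemma 2, with

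$$M=A-B=(I-P)A-QF^\top.$$

So $T_B$ has conditional mean $\tau$ and conditional variance at most $(2\|M\|_{\mathrm F}^2+D)/m$. The two parts of $M$ have orthogonal column spaces, and $\mathbb E\|F\|_{\mathrm F}^2\le s\sigma^2\le D$. Lemma 3 gives $\mathbb E\|M\|_{\mathrm F}^2\le3\tau^2/s+2D$, which proves (10).

For projection, condition on $Q$ and take $M=(I-P)A(I-P)$. Lemma 2 applies to the second term of (9), since the directional noise is multiplied by $d\|x_i\|_2^2\le d$. Lemma 3 gives $\mathbb E\|M\|_{\mathrm F}^2\le3\tau^2/s+D$. The head is conditionally independent of that term. It has mean $\tau-\operatorname{tr}M$ and variance at most

$$r\rho\sigma^2/t\le s^2\rho\sigma^2/m\le D/m.$$

The total risk is therefore at most $(6\tau^2/s+4D)/m$. □

## 4 TWO ELEMENTARY OBSTRUCTIONS MATCH THE UPPER BOUND

### 4.1 HIDING THE TRACE IN A RARE RESPONSE

An admissible oracle for one matrix can imitate the exact oracle for another on most calls.

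**Proposition 5** (Cost of noise)**.** *Let $0<\delta<1/2$. If an algorithm with at most $q$ calls succeeds with probability at least $1-\delta$ on every admissible instance, then*

$$q\ge\frac D{9\varepsilon^2}\log\frac{1-\delta}\delta. \tag{11}$$

*Proof.* Assume $D>0$ and put $p=9\varepsilon^2/(9\varepsilon^2+D)$. For $A=(1+3\varepsilon)I/d$, let each call draw a fresh $J\sim\operatorname{Bernoulli}(p)$ and return

$$\mathcal O_A(v)=\Big(1+\frac{3\varepsilon J}p\Big)\frac vd.$$

The noise is centered and parallel to $v$. Its second moment is $9\varepsilon^2(1-p)/(pd^2)=\rho\sigma^2$, so (1) holds.

Draw the $q$ coins in advance. With probability $(1-p)^q$ they all vanish, and the algorithm sees the exact oracle for $I/d$. Given this event, its output is at most $1+\varepsilon$ with probability at least $1-\delta$. Such an output fails for $A$, because $1+\varepsilon<(1-\varepsilon)(1+3\varepsilon)$. Therefore

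$$\frac\delta{1-\delta}\ge(1-p)^q=(1+9\varepsilon^2/D)^{-q}\ge e^{-9q\varepsilon^2/D}.\qquad\square$$

### 4.2 COUNTING SCALAR MEASUREMENTS

A *measurement* of a vector $x$ is an inner product $\langle a,x\rangle$, where $a$ may depend on the values of earlier measurements.

**Lemma 6** (Unmeasured length)**.** *Let $x$ be standard Gaussian in an $N$-dimensional Euclidean space. If a deterministic procedure computes $T$ from at most $\ell\le N-3$ measurements, then for every $h>0$,*

$$\Pr\big\{\big|T-\|x\|_2^2\big|\le h\big\}\le\frac h{\sqrt{N-\ell}}. \tag{12}$$

*Proof.* Induct on $\ell$. For $\ell=0$, the output is constant and the $\chi_N^2$ density is at most $1/(2\sqrt N)$ (Appendix B).

For $\ell\ge1$, the first measurement vector $a$ is nonrandom. We may take it to be a unit vector: rescale it, or, if it is zero or absent, measure any unit vector and ignore the answer. Write $x=za+x'$, where $x'$ is standard Gaussian in $a^\perp$ and independent of $z=\langle a,x\rangle$. Once $z$ is fixed, each later measurement of $x$ is a known number plus a measurement of $x'$. Thus $T-z^2$ estimates $\|x'\|_2^2$, with the same error, from at most $\ell-1$ measurements in dimension $N-1$. Apply the induction hypothesis and average over $z$. □

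**Proposition 7** (Cost of exact products)**.** *Even for the exact oracle, success probability $0.9$ on every admissible matrix requires $q\ge\min\{d,\varepsilon^{-1}\}/32$ calls.*

*Proof.* Put $n=\min\{d,\lfloor1/(4\varepsilon)\rfloor\}$. It suffices to show $q\ge(n+1)/8$. No output succeeds for both $I/d$ and $2I/d$, so $q\ge1$, which settles $n\le7$. For $n\ge8$, we show $q>n/4$.

Suppose $q\le n/4$. Let $X\in\mathbb R^{n\times n}$ have independent standard Gaussian entries, and run the algorithm on the $d\times d$ PSD matrix

$$A=\frac3{2n^2}\operatorname{diag}(X^\top X,\,0),\qquad\tau=\frac3{2n^2}\|X\|_{\mathrm F}^2.$$

The trace has mean $3/2$ and variance $9/(2n^2)$. By Chebyshev's inequality, it lies in $[1,2]$ with probability at least $1-18/n^2>2/3$. For each such matrix, success implies absolute error at most $2\varepsilon$. Hence

$$\Pr\{|\widehat\tau-\tau|\le2\varepsilon\}>0.9\cdot\tfrac23=0.6. \tag{13}$$

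Now regard $X$ as a Gaussian vector of dimension $n^2$. If $v'$ holds the first $n$ coordinates of a query, then $n$ measurements give $w=Xv'$. With $w$ known, $n$ more give $X^\top w$, and hence the response. The whole run uses at most $2nq\le n^2/2$ measurements. Fix the algorithm's random seed and apply Lemma 6 to $T=2n^2\widehat\tau/3$ with $h=4\varepsilon n^2/3$. Averaging over the seed gives

$$\Pr\{|\widehat\tau-\tau|\le2\varepsilon\}\le\frac{4\varepsilon n^2/3}{n/\sqrt2}<2\varepsilon n\le\frac12,$$

contradicting (13). □

## 5 RELATED WORK

The model, the rate in Theorem 1, both estimators, the coordinate fallback, and the reduction of their risk to a pilot bound are due to Anonymous (2027). Theirs is the only earlier proof of the noisy theorem that we know. For exact products, Meyer et al. (2021) combine an eigenvalue tail bound with an imported low-rank approximation theorem. Their variance analysis uses Halko et al. (2011, Theorem 10.5), whose proof rests on Gaussian pseudoinverse moments. Lemma 3 replaces both ingredients. Orthogonalizing samples in order, with fresh samples measuring the current residual, is the idea of the adaptive range finder of Halko et al. (2011). We are not aware of an earlier use of the summed inequality (6)–(7).

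Rare-event lower bounds go back to Bahadur & Savage (1956). Devroye et al. (2016, Section 4.3) tune scaled Bernoulli laws to a moment constraint in scalar mean estimation. The source paper itself uses the oracle of Section 4.1, in its Proposition 14, to rule out stopping without a known noise bound. Our observation is that fitting this oracle to the known bound makes the KL argument unnecessary for Theorem 1.

Exact-product lower bounds for adaptive real queries commonly identify an unobserved random block. It is a Wigner block in Jiang et al. (2021) and Woodruff et al. (2022), and a Wishart block in Braverman et al. (2020) and Amsel et al. (2024). The Wishart approach, adapted to traces by Meyer & Avron (2023), is the closest to ours and the simplest earlier route that we know. We keep its hard distribution and its idea of a leftover $\chi^2$ variable, but need no block decomposition or adaptive change of row and column bases. Splitting a Gram product into two factor products appears in the bounded-precision communication argument of Meyer et al. (2021, Theorem 7). Lemma 6 is an instance of the classical principle that adaptive linear measurements do not help under a Gaussian prior (Wasilkowski & Woźniakowski, 1984).

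## 6 DISCUSSION

The minimax rate requires only that the pilot residual be small relative to the trace. Comparing it first with the best rank-$k$ error is what introduces pseudoinverses, and noise makes their moments harder to compute. The direct comparison costs nothing in the source paper's schedule: at $s=2k+2$, (10) implies its relative risk bound $(4/k+5D)/m$. Proposition 5 also retains the $\log(1/\delta)$ dependence of the noise term.

The longer arguments give information beyond Theorem 1. The source paper's pilot bound improves on (4) for rapidly decaying spectra. Its KL argument applies even when the noise is promised to be Gaussian, and it supports that paper's separate theorem on fixed covariance. We do not reprove these refinements.

## AI USE STATEMENT

An AI system produced the arguments and the text. No claim relies on numerical computation, and the proofs have not been machine-checked.

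## A QUERY SCHEDULE AND PROOF OF THEOREM 1

**Upper bound.** By Chebyshev's inequality, mean squared error at most $\varepsilon^2\tau^2/10$ suffices. Set

$$s=2\lceil\varepsilon^{-1}\rceil+2,\qquad m=\lceil30\varepsilon^{-1}+50D\varepsilon^{-2}\rceil.$$

Since $\varepsilon<1/8$, we have $2/\varepsilon\le s\le3/\varepsilon$.

If $s\le d$, use either estimator. Proposition 4 and $\tau\ge1$ give

$$\frac{\mathbb E(T-\tau)^2}{\tau^2}\le\frac{3\varepsilon+5D}m\le\frac{\varepsilon^2}{10}.$$

Here $\min\{d,\varepsilon^{-1}\}=\varepsilon^{-1}$, and the cost is at most $2s+2m\le67\varepsilon^{-1}+100D\varepsilon^{-2}\le100R$.

If $d<s$, query each coordinate vector $t_0=\max\{1,\lceil10d\rho\sigma^2/\varepsilon^2\rceil\}$ times and add the $d$ averaged diagonal entries. This estimate is unbiased, with variance at most $d\rho\sigma^2/t_0\le\varepsilon^2/10$. Here $d\le3\min\{d,\varepsilon^{-1}\}$, and the cost is at most $d+10D\varepsilon^{-2}\le10R$.

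**Lower bound.** Proposition 5 at $\delta=0.1$ gives $D\varepsilon^{-2}\le(9/\log9)\,q^\star\le5q^\star$. The exact oracle satisfies (1) for every $\sigma$ and $\rho$, so Proposition 7 gives $\min\{d,\varepsilon^{-1}\}\le32q^\star$. Adding the two yields $R\le37q^\star$. □

## B SPHERE MOMENTS AND THE CHI-SQUARED DENSITY

**Equation (3).** A standard Gaussian vector factors as $g=\|g\|_2u$, with independent length and direction. Its moments are

$$\mathbb Eg_ig_j=\delta_{ij},\qquad\mathbb Eg_ig_jg_kg_l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$

Hence $\mathbb Eg^\top Hg=\operatorname{tr}H$ and $\mathbb E(g^\top Hg)(g^\top Kg)=\operatorname{tr}H\operatorname{tr}K+2\operatorname{tr}(HK)$. Divide by $\mathbb E\|g\|_2^2=d$ and $\mathbb E\|g\|_2^4=d(d+2)$, respectively.

**The density bound.** For $N\ge3$, put $\alpha=N/2-1>0$. The $\chi^2_N$ density is $(y/2)^\alpha e^{-y/2}/(2\Gamma(\alpha+1))$, which is largest at $y=2\alpha$. Stirling's inequality $\Gamma(\alpha+1)\ge\sqrt{2\pi\alpha}\,(\alpha/e)^\alpha$, valid for all real $\alpha>0$, bounds this maximum by

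$$\frac1{2\sqrt{\pi(N-2)}}\le\frac1{2\sqrt N}.$$
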